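# On the computability of optimal privacy preserving data release in linear Gaussian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The agents of a linear dynamic network can hide a private input from a data requester by perturbing the outputs they report. This paper asks whether the least distortion needed for a given level of privacy can be computed. The inputs are white Gaussian, the initial state is zero, and one scalar input is private. The agents exchange no messages. Each may perturb its own outputs by any causal rule with finite second moments, including nonlinear and randomized rules. We prove that if the agents share a secret key of finite rate, possibly zero, then no algorithm approximates the least distortion under a mutual information constraint within any constant factor. This holds for stable, controllable networks of four agents with vector states. For agents without a key, it also holds for estimation error, average $t$-closeness and approximate differential privacy. The proof is a reduction from $\mathrm{MIP}^*=\mathrm{RE}$. In contrast, if the key is unlimited and the network is stable, then the optimum under the mutual information constraint is computable, and time-invariant linear filters with Gaussian noise approach it.

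## 1 Introduction

Buildings, power grids and other networked systems report aggregated measurements to outside parties, who can use them to reconstruct private signals. Lu and Zhu (2020) modeled this by physically coupled linear agents, an aggregator and a curious data requester. Their agents add static linear perturbations so that each target entry remains infinitely uncertain. They minimize either the number of activated links and sensors or the distortion of the release, prove that a restricted version of the first problem is NP-hard, and give relaxations of both. They leave open the case of a requester with a prior, for which the posterior should stay close to the prior, as in $t$-closeness (Li et al., 2007).

Statistical privacy of this kind is commonly measured by mutual information (Rebollo-Monedero et al., 2010; Sankar et al., 2013). For linear systems, mechanisms have been designed under differential privacy (Le Ny and Pappas, 2014), directed information (Tanaka et al., 2017), estimation error (Song et al., 2018; Wang et al., 2020) and pointwise maximal leakage (Liu et al., 2025). These works either treat a single decision maker or optimize within a chosen family of linear maps and additive noises. They do not determine the best performance of separate agents over all mechanisms.

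On the negative side, a discrete version of Witsenhausen's problem is NP-complete (Papadimitriou and Tsitsiklis, 1986). Verifying differential privacy of general programs is undecidable (Barthe et al., 2020), and so is network coding (Li, 2023). The closest result in spirit is the recent uncomputability of Gaussian network capacity (arXiv:2612.51166). That work concerns reliable communication, whereas we study real-time release under a privacy constraint.

*Contributions.* We take the network and aggregator of Lu and Zhu with a white Gaussian prior on the inputs, zero initial state and one scalar target. The agents perturb only their outputs and activate no communication link.

1. From a Turing machine we construct a stable, controllable network of four agents. If the machine halts, a noise-free linear mechanism gives almost perfect privacy with almost no distortion. Otherwise, under every keyless mechanism, the distortion is huge or the target can be recovered almost exactly (Theorem 4.1).
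2. Hence, for every finite key rate, the optimal distortion under a mutual information constraint cannot be approximated within any constant factor (Corollary 4.1). Without a key, the same holds for three other privacy notions (Corollary 4.2). Good keyless mechanisms admit no computable memory bound, and stable time-invariant filters with independent noise can be arbitrarily suboptimal (Corollary 4.3).
3. With an unlimited key, the optimum under the mutual information constraint is computable for every stable network (Theorem 5.1).

The network is classical. Quantum games enter because a time-varying filter is a matrix acting on the time axis, and such matrices need not commute. We obtain one player's measurements from the agents' filters, and the other player's from the requester's estimation error.

**Notations and notions.** We write $x_{[0,k]}$ for $(x(0),\dots,x(k))$, $\mathcal I$ for mutual information and $\mathcal H$ for entropy, in nats. Projectors are orthogonal. For a random vector $f\in\mathbb R^T$, let $\|f\|_2^2=\mathbb E|f|^2/T$. For a possibly random $T\times T$ matrix $Z$, let
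$$\tau(Z)=\frac{\operatorname{Tr}Z}{T},\qquad \|Z\|_1=\frac{\mathbb E\|Z\|_*}{T},\qquad \|Z\|_2^2=\frac{\mathbb E\|Z\|_F^2}{T},\qquad \operatorname{rk}Z=\frac{\mathbb E\operatorname{rank}Z}{T},$$
where $\|\cdot\|_*$ and $\|\cdot\|_F$ are the nuclear and Frobenius norms. By Cauchy–Schwarz, $\|ZZ'\|_1\le\|Z\|_2\|Z'\|_2$ and $\|Z\|_1\le\|Z\|_2\sqrt{\operatorname{rk}Z}\le\|Z\|_2$. Tarski's theorem states that the first-order theory of the real field is decidable.

## 2 Problem Statement

This section describes the network, the adversary, the privacy notion and the design problem.

### 2.1 Network model

Agent $i\in\{1,\dots,N\}$ evolves by
$$x_i(k+1)=\sum_j\bar A_{ij}x_j(k)+\bar B_iu_i(k),\qquad y_i'(k)=\bar G_ix_i(k)+\bar H_iu_i(k),$$
with $x_i(0)=0$. An agent may have no input. The requested output is $y(k)=\sum_i\Pi_iy_i'(k)$, and $\Pi=[\Pi_1,\dots,\Pi_N]$. All matrices are rational. All entries of all inputs are independent standard Gaussians.

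Agent $i$ holds a private random seed $\omega_i$, and all agents share a key sequence $\kappa(k)$. The seeds, the key and the inputs are mutually independent. A *mechanism* specifies square-integrable perturbations $\mu_i(k)$, each a Borel function of $(x_{i,[0,k]},u_{i,[0,k]},\omega_i,\kappa_{[0,k]})$. The aggregator releases
$$\hat y(k)=\sum_i\Pi_i\big(y_i'(k)+\mu_i(k)\big).$$
The dynamics are untouched, so controllability is preserved.

The mechanism has *key rate at most* $r<\infty$ if the key is discrete and $\limsup_T\mathcal H(\kappa_{[0,T-1]})/T\le r$. It is *keyless* if the key is constant. Rate $r=\infty$ places no restriction on the key.

### 2.2 Adversary model

The requester knows the network, the prior and the mechanism. It observes $\hat y$, but not the seeds or the key. Its target is one scalar entry $s(k)$ of the input.

### 2.3 Privacy notion

For a horizon $T$, define the distortion, the leakage and the estimation error by
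$$D_T=\frac1T\sum_{k<T}\mathbb E|\hat y(k)-y(k)|^2,\qquad \mathcal L_T=\frac1T\,\mathcal I(s_{[0,T-1]};\hat y_{[0,T-1]}),$$
$$\operatorname{mse}_T=\big\|s_{[0,T-1]}-\mathbb E[s_{[0,T-1]}\mid\hat y_{[0,T-1]}]\big\|_2^2 .$$
Let $D=\limsup_TD_T$ and $\mathcal L=\limsup_T\mathcal L_T$. The leakage is the expected divergence of the posterior from the prior, per step. Since Gaussians maximize entropy,
$$\mathcal L_T\ge\tfrac12\log(1/\operatorname{mse}_T).\tag{1}$$

**Definition 2.1.** A mechanism is *$\varepsilon$-masking* if the conditional law of the whole release given $s$ is obtained by applying a fixed randomized map to the sequence $s(k)+\varepsilon^{-1/2}\zeta(k)$, where $\zeta$ is independent standard white Gaussian noise. ∙

By data processing, an $\varepsilon$-masking mechanism has $\mathcal L_T\le\varepsilon/2$ and $\operatorname{mse}_T\ge1/(1+\varepsilon)$ for every $T$.

### 2.4 Optimization formulation

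For $t>0$ and $r\in[0,\infty]$, problem $\mathbb P(r,t)$ asks for
$$J_r(t)=\inf\{D:\ \mathcal L\le t,\ \text{key rate at most } r\}.$$
This is finite for a stable network, because all agents can report zero.

## 3 Projection games

This section recalls the undecidable problem that we reduce from. It then proves the rounding lemma on which the reduction rests.

### 3.1 An undecidable problem

In a *projection game*, questions $(\alpha,\beta)$ are drawn from a rational distribution on a finite set and sent to two players. Pairs in its support are called *neighbors*, and $\pi_\alpha>0$ denotes the first marginal. The first player answers with some $v\in S_\alpha$, where the nonempty sets $S_\alpha$ partition $\{1,\dots,m\}$. The players win if the second answers with a prescribed label $\ell_\beta(v)$. The *entangled value* is the supremum of the winning probability over local measurements on finite-dimensional shared states.

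A *matrix strategy of dimension $T$* consists of real positive semidefinite $T\times T$ matrices with $\sum_{v\in S_\alpha}A_v\preceq I$ and $\sum_bB_{\beta,b}\preceq I$. Its value is
$$\mathbb E\sum_{v\in S_\alpha}\tau(A_vB_{\beta,\ell_\beta(v)}).$$
This is at most the entangled value: complete the matrices to measurements and use a maximally entangled state.

Distinct answers $v\in S_\alpha$ and $v'\in S_{\alpha'}$ *conflict* if $\alpha=\alpha'$, or if $\ell_\beta(v)\ne\ell_\beta(v')$ for some common neighbor $\beta$.

**Lemma 3.1.** Given a Turing machine and a rational $\gamma>0$, one can compute a projection game such that:

(i) if the machine halts, there are real projectors $E_1,\dots,E_m$ of some size $d$ with $\sum_{v\in S_\alpha}E_v=I$ for every $\alpha$, and $E_vE_{v'}=0$ for every conflicting pair;

(ii) otherwise, the entangled value is at most $\gamma$. ∙

This is a known consequence of Ji et al. (2020) and Dinur et al. (2015); see also Mousavi and Spirig (2024). The appendix states those results and derives this form.

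### 3.2 A rounding lemma

A mechanism will give us nonsymmetric matrices that are bounded only in mean square. The next lemma turns them into a strategy whose value depends on neither the game nor the dimension. Sampling two neighbors of one question is the squaring device used by Dinur et al. (2015).

**Lemma 3.2.** Let $\varepsilon\in(0,1)$ and $C\ge1$ be rational, and put $\delta=\varepsilon^3/(192C)$. From $\varepsilon$ and $C$ alone one can compute a rational $\gamma>0$ with the following property. Take any projection game and real $T\times T$ matrices $V,X_v,Y_v$ such that $0\preceq V\preceq I$, $\tau(V)\ge\varepsilon$, and
$$\sum_\alpha\pi_\alpha\sum_{v\in S_\alpha}\big(\|X_v\|_2^2+\|Y_v\|_2^2\big)\le C,\tag{2}$$
$$\Big\|\sum_{v\in S_\alpha}X_vY_v-V\Big\|_2\le\delta\ \text{ for all }\alpha,\qquad \|X_vY_{v'}\|_2\le\frac{\delta}{m^2}\ \text{ for conflicting }v,v'.\tag{3}$$
Then some matrix strategy of dimension $T$ has value greater than $\gamma$. Its matrices $A_v$ lie in the algebra generated by $I$ and all $X_v,X_v^\top$. ∙

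**Proof:** We use twice the fact that $Z=Z_1+Z_2$ implies
$$\|Z\|_1\le\|Z_1\|_1+\|Z\|_2\sqrt{\operatorname{rk}Z_2}.\tag{4}$$
Indeed, $Z=(I-O)Z_1+OZ$, where $O$ projects onto the range of $Z_2$.

Draw $\beta$, and then draw $\alpha,\alpha'$ independently given $\beta$. Draw independent uniform signs $\theta_v,\theta_v'$. Put $X=\sum_{v\in S_\alpha}\theta_vX_v$ and $Y=\sum_{v\in S_\alpha}\theta_vY_v$, and define $X',Y'$ in the same way from $\alpha',\theta'$. By (2) and (3), $\|X\|_2^2+\|Y\|_2^2\le C$ and $\|XY-V\|_2\le2\delta$.

*Step 1: a bounded part of $XY'$ is large.* Let $K_0=4C/\varepsilon$. Let $\Omega$ be the spectral projector of $XX^\top+Y^\top Y$ for $[0,K_0]$, and define $\Omega'$ from $X',Y'$. Markov's inequality gives $\mathbb E\tau(I-\Omega)\le\varepsilon/4$. Hence
$$\mathbb E\tau(\Omega XY)\ge\varepsilon-\varepsilon/4-2\delta\ge\varepsilon/2.$$

Let $P,Q,G$ be the conditional expectations given $\beta$ of $X^\top\Omega X$, $Y\Omega Y^\top$ and $Y\Omega X$. The matrix $\left[\begin{smallmatrix}P&G^\top\\G&Q\end{smallmatrix}\right]$ is positive semidefinite, so $G=Q^{1/2}UP^{1/2}$ for a contraction $U$. Cauchy–Schwarz then gives $\tau(G)^2\le\tau(PQ)$.

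Put $Z=\Omega XY'\Omega'$. By conditional independence,
$$\|Z\|_2^2=\mathbb E\tau(PQ)\ge(\mathbb E\tau(G))^2\ge\varepsilon^2/4.$$
The operator norm of $Z$ is at most $K_0$, so
$$\|Z\|_1\ge\varepsilon^2/(4K_0)=12\delta.\tag{5}$$

*Step 2: truncation.* Let $P_\alpha=\sum_{v\in S_\alpha}X_v^\top X_v$ and $Q_\alpha=\sum_{v\in S_\alpha}Y_vY_v^\top$. Set
$$K_{j+1}=2CK_j^2/\delta^2,\qquad n=\lceil C^2/\delta^2\rceil,\qquad\gamma=\delta^2/K_n^2 .$$
By (2), for some $j<n$ the eigenvalues in $(K_j,K_{j+1}]$ contribute at most $\delta^2/C$ to $\mathbb E\tau(P_\alpha)+\mathbb E\tau(Q_\alpha)$. Write $K=K_j$.

Let $p_\alpha,p^1,p^2$ be the spectral projectors of $P_\alpha$ for $[0,K]$, $(K,K_{j+1}]$ and $(K_{j+1},\infty)$. Let $q_{\alpha'},q^1,q^2$ be those of $Q_{\alpha'}$. Then $XY'=\Xi+\Delta_1+\Delta_2$, where
$$\Xi=Xp_\alpha q_{\alpha'}Y',\qquad\Delta_1=Xp^1(I-q^2)Y'+Xp_\alpha q^1Y',\qquad\Delta_2=Xp^2Y'+X(I-p^2)q^2Y'.$$
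Averaging over the signs shows that $\|\Xi\|_2\le K$, and that $\|Xp^1\|_2$ and $\|q^1Y'\|_2$ are at most $\delta/\sqrt C$. Therefore
$$\|\Delta_1\|_1\le2\delta,\qquad\operatorname{rk}\Delta_2\le C/K_{j+1}=\delta^2/(2K^2).$$
Apply (4) to $Z=\Omega(\Xi+\Delta_1)\Omega'+\Omega\Delta_2\Omega'$. Since $\|Z\|_2\le K$, (5) yields $\|\Xi\|_1\ge9\delta$.

*Step 3: removing unequal labels.* Draw a further independent sign $\chi_b$ for every label $b$. Multiply both $\theta_v$ and $\theta'_v$ by $\chi_{\ell_\beta(v)}$, and mark the resulting matrices with tildes. They have the same distribution as before.

Only conflicting pairs contribute to $XY'-\tilde X\tilde Y'$, so (3) gives $\|XY'-\tilde X\tilde Y'\|_2\le2\delta$. Apply (4) to $\Xi-\tilde\Xi$ with $Z_2=\tilde\Delta_2-\Delta_2$:
$$\|\Xi-\tilde\Xi\|_1\le2\delta+4\delta+2K\cdot\delta/K=8\delta .$$
Thus $\bar\Xi=\mathbb E_\chi\tilde\Xi$ satisfies $\|\bar\Xi\|_2\ge\|\bar\Xi\|_1\ge\delta$. It is the sum of $\theta_v\theta'_{v'}X_vp_\alpha q_{\alpha'}Y_{v'}$ over pairs with equal labels.

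Define
$$A_v=\frac{p_\alpha X_v^\top X_vp_\alpha}{K},\qquad B_{\beta,b}=\frac1K\,\mathbb E\Big[\sum_{v'\in S_{\alpha'}:\,\ell_\beta(v')=b}q_{\alpha'}Y_{v'}Y_{v'}^\top q_{\alpha'}\ \Big|\ \beta\Big].$$
This is a matrix strategy. Averaging over $\theta,\theta'$ shows that its value is $\|\bar\Xi\|_2^2/K^2>\gamma$. The last assertion holds because $p_\alpha$ is a polynomial in $P_\alpha$. ∙

## 4 Problem $\mathbb P(r,t)$ with a finite key rate

We first prove a gap theorem for keyless mechanisms, and then derive its consequences.

### 4.1 Computational intractability

The following lemma lets the distortion criterion force linearity. It is a Gaussian, mean-square form of the linearity test of Blum et al. (1993). Related Hermite analyses appear in Khot and Moshkovitz (2013).

**Lemma 4.1.** Let $\xi,\xi',\omega,\omega',\omega''$ be independent, with $\xi,\xi'$ standard Gaussian vectors of equal dimension. Let $f(\xi,\omega)$, $g(\xi',\omega')$ and $h(\xi+\xi',\omega'')$ be centered and square-integrable. Then $H=\mathbb E[h\xi^\top]$ satisfies
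$$\|f-H\xi\|_2^2+\|g-H\xi'\|_2^2\le2\|f+g-h\|_2^2 .\qquad\bullet$$

**Proof:** Put $\tilde h=h-H(\xi+\xi')$, $a=\mathbb E[\tilde h\mid\xi]$ and $b=\mathbb E[\tilde h\mid\xi']$. The Hermite expansion of $\mathbb E[\tilde h\mid\xi+\xi']$ starts in degree two. Conditioning on $\xi$ or $\xi'$ multiplies the norm of its degree-$j$ part by $2^{-j/2}$. Hence $\|a\|_2,\|b\|_2\le\|\tilde h\|_2/2$, and
$$\|\tilde h-a-b\|_2^2=\|\tilde h\|_2^2-\|a\|_2^2-\|b\|_2^2\ge\|a\|_2^2+\|b\|_2^2.$$
The three terms of
$$f+g-h=(f-H\xi-a)+(g-H\xi'-b)-(\tilde h-a-b)$$
are orthogonal. Indeed, the first two are independent and centered, and the third has zero conditional mean given $(\xi,\omega)$ or given $(\xi',\omega')$. Now use $\|f-H\xi\|_2^2\le2\|f-H\xi-a\|_2^2+2\|a\|_2^2$ and the same bound for $g$. ∙

**Theorem 4.1.** Given a Turing machine and a rational $\varepsilon\in(0,1)$, one can compute a network of four agents, with $\bar A^2=0$ and $(\bar A,\bar B)$ controllable, such that:

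(i) If the machine halts, some keyless mechanism is $\varepsilon$-masking and has $D\le\varepsilon$. This mechanism is deterministic, linear and eventually periodic, and has finite memory.

(ii) If the machine does not halt, then for every keyless mechanism and every $T$, the bound $D_T\le1/\varepsilon$ implies $\operatorname{mse}_T\le\varepsilon$. ∙

**Proof:** *Step 1: the network.* Put $\sigma=\varepsilon/2$, $R=4/\varepsilon^3$ and $C=4R+2+2/\sigma^2$. Take $\delta,\gamma$ from Lemma 3.2, and then the game from Lemma 3.1. Choose rationals $c_\alpha>0$ with $\pi_\alpha/2\le c_\alpha^2\le\pi_\alpha$. Put
$$\eta=\frac{\delta\sigma\min_\alpha c_\alpha}{2m^2},\qquad W=\Big\lceil\frac{10m^2\sqrt{2R}}{\eta}\Big\rceil .$$

Agent 1 has input $u_1=(s,w_1,\dots,w_m)$, and agent 2 has input $u_2=(\nu,w_0',\dots,w_m')$. Their states obey $x_i(k+1)=u_i(k)$. Agents 3 and 4 have no inputs. They are driven by $x_1$ and $x_2$ so that
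$$x_{3,i}(k+2)=w_i(k)+w_i'(k),\qquad x_{4,i}(k+2)=w_i(k)+w'_{i-1}(k),\qquad1\le i\le m.$$
Clearly $\bar A^2=0$. These $2m$ sums can take any values: set $w_0'=0$ and solve in turn for $w_1,w_1',w_2,\dots$. So $[\bar B,\bar A\bar B]$ has full row rank.

Agent 1 has an output equal to $s$, and agent 2 has an output equal to $\nu/\sigma$. Call their perturbations $\phi$ and $\psi$. All other outputs are nominally zero. Their perturbations are called $f_{vi}$, $g_{vi}$, $h_{vi}$ and $h'_{vi}$ at agents 1, 2, 3 and 4 respectively. Here $1\le v,i\le m$, and $g_{v0}$ is also present.

Choose $\Pi$ so that the entries of $\hat y/\sigma$ are
$$W(s+\phi+\nu/\sigma+\psi),\tag{6}$$
$$W(f_{vi}+g_{vi}-h_{vi}),\quad W(f_{vi}+g_{v,i-1}-h'_{vi})\qquad(1\le v,i\le m),\tag{7}$$
$$c_\alpha\Big(\sigma c_\alpha(s+\phi)+\sum_{v\in S_\alpha}f_{vv}\Big)\qquad(\text{all }\alpha),\tag{8}$$
$$f_{vi}/m\qquad(\text{conflicting }v,i).\tag{9}$$

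*Step 2: proof of (i).* Divide time into blocks of length $d$, and let a superscript $j$ denote the vector of samples in block $j$. In blocks 0 and 1, set $\phi=-s$ and all other perturbations to zero. In block $j\ge2$, set $\phi=\psi=0$ and
$$f^j_{vi}=E_vw_i^{j-2},\qquad g^j_{vi}=E_v(w_i')^{j-2},\qquad h^j_{vi}=E_v(w_i+w_i')^{j-2},\qquad(h'_{vi})^j=E_v(w_i+w'_{i-1})^{j-2}.$$
Each agent has the data it needs by time $(j-1)d+1\le jd$, so the mechanism is causal.

For $j\ge2$, the entries (6) and (7) are undistorted. The entries (8) and (9) contribute at most one each to the average squared error. Thus $D\le2\sigma^2\le\varepsilon$.

For $j\ge2$ and $v\in S_\alpha$, put
$$\tilde w_v=w_v^{j-2}+\sigma c_\alpha E_vs^j,\qquad\tilde\nu=\nu^j+\sigma s^j.\tag{10}$$
By Lemma 3.1(i), the entries (6)–(9) in block $j$ equal $W\tilde\nu/\sigma$, $0$, $c_\alpha\sum_{v\in S_\alpha}E_v\tilde w_v$ and $E_v\tilde w_i/m$. So they are functions of (10).

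The vector (10) is $\Lambda s^j$ plus standard Gaussian noise, where $\Lambda^\top\Lambda=\sigma^2(1+\sum_\alpha c_\alpha^2)I\preceq\varepsilon I$. It can be simulated by multiplying $s^j+\varepsilon^{-1/2}\zeta^j$ by $\Lambda$ and adding Gaussian noise of covariance $I-\Lambda\Lambda^\top/\varepsilon$. Different blocks use disjoint noise samples, and blocks 0 and 1 release only $\nu^0,\nu^1$. Hence the mechanism is $\varepsilon$-masking.

*Step 3: low distortion forces common linear filters.* Suppose that a keyless mechanism has $D_T\le1/\varepsilon$ and $\operatorname{mse}_T>\varepsilon$. View each scalar signal as a vector in $\mathbb R^T$. We may center the perturbations, since this does not increase $D_T$ or change $\operatorname{mse}_T$. The squared norms of the errors in (6)–(9) sum to at most $R$.

Put $\eta_0=\sqrt{2R}/W$. Since $\phi$ and $\psi$ are independent, (6) gives $\|\phi\|_2\le\eta_0\le\eta$.

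Fix $v$, and let $F_{ij}=\mathbb E[f_{vi}w_j^\top]$ and $G_{ij}=\mathbb E[g_{vi}(w_j')^\top]$. Apply Lemma 4.1 to the two entries of (7), with $\xi=(w_1,\dots,w_m)$ and with $\xi'=(w_1',\dots,w_m')$ or $(w_0',\dots,w_{m-1}')$. The remaining inputs of agents 1 and 2 are included in $\omega$ and $\omega'$. By Bessel's inequality, for $1\le i,j\le m$,
$$\|F_{ij}-G_{ij}\|_2,\ \|F_{ij}-G_{i-1,j-1}\|_2\le2\eta_0,$$
$$\|G_{i0}\|_2,\ \|G_{i-1,m}\|_2,\ \Big\|f_{vi}-\sum_jF_{ij}w_j\Big\|_2\le\eta_0 .$$

Follow a diagonal, alternating between $F$ and $G$. In fewer than $2m$ moves, $F_{ij}$ reaches $G_{i-j,0}$ if $i>j$, reaches $G_{i+m-j,m}$ if $i<j$, and reaches $F_{11}$ if $i=j$. Thus $\|F_{ij}\|_2\le4m\eta_0$ for $i\ne j$, and $\|F_{ii}-F_{11}\|_2\le4m\eta_0$.

Write $X_v^\circ=F_{11}=\mathbb E[f_{v1}w_1^\top]$. Then $\|f_{vi}-X_v^\circ w_i\|_2\le5m^2\eta_0\le\eta/2$. Let $X_v$ be any real matrices with $\|X_v-X_v^\circ\|_2\le\eta/2$; this freedom is used in Corollary 4.3. We obtain
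$$\|f_{vi}-X_vw_i\|_2\le\eta\qquad\text{for all }v,i.\tag{11}$$

The error in (8), divided by $c_\alpha$, is therefore within $(m+1)\eta\le1$ of $\sum_{v\in S_\alpha}X_vw_v$. Since $\pi_\alpha\le2c_\alpha^2$,
$$\sum_\alpha\pi_\alpha\sum_{v\in S_\alpha}\|X_v\|_2^2\le4R+2.\tag{12}$$

*Step 4: the estimation error supplies the second family.* Let $e=s-\mathbb E[s\mid\hat y]$. For $v\in S_\alpha$, put
$$V=\mathbb E[se^\top]=\mathbb E[ee^\top],\qquad Y_v=-\frac{\mathbb E[w_ve^\top]}{\sigma c_\alpha}.$$
Then $0\preceq V\preceq I$ and $\tau(V)=\operatorname{mse}_T>\varepsilon$. Bessel's inequality gives $\sum_v\|\mathbb E[w_ve^\top]\|_2^2\le1$, so
$$\sum_\alpha\pi_\alpha\sum_{v\in S_\alpha}\|Y_v\|_2^2\le2/\sigma^2.$$
Together with (12), this proves (2).

Because $V\preceq I$, every random vector $a$ satisfies $\|\mathbb E[ae^\top]\|_2\le\|a\|_2$. Also, $e$ is orthogonal to every released entry. Multiply (8) and (9) by $e^\top$, take expectations, and use (11):
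$$\Big\|\sum_{v\in S_\alpha}X_vY_v-V\Big\|_2\le\frac{(m+1)\eta}{\sigma c_\alpha}\le\delta,\qquad\|X_vY_i\|_2\le\frac{\eta}{\sigma\min_\alpha c_\alpha}\le\frac\delta{m^2}$$
for all $\alpha$ and all conflicting $v,i$. This is (3).

Lemma 3.2 gives a strategy of value greater than $\gamma$. By Lemma 3.1 the machine halts, which proves (ii). ∙

**Remark 4.1.** By (10), any change of $s$ can be offset by changes of $w$ and $\nu$. So the mechanism in (i) also meets the infinite-diameter privacy definition of Lu and Zhu. Like theirs, its perturbations vanish when the signals do. ∙

### 4.2 Consequences

Say that an algorithm *approximates* a quantity $J$ if, for some constants $a\ge1$ and $b\ge0$, it always returns a rational number between $J/a-b$ and $aJ+b$.

**Corollary 4.1.** Fix $t>0$ and $0\le r<\infty$. No algorithm approximates $J_r(t)$, even on controllable networks of four agents with $\bar A^2=0$. ∙

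**Proof:** Choose a rational $\varepsilon\le\min(t,1/2)$ with $\frac12\log\frac1{2\sqrt\varepsilon}>r+t$. If the machine halts, then $J_r(t)\le\varepsilon$.

Suppose that it does not halt, and take a mechanism of key rate at most $r$ with $D<\varepsilon^{-1/2}$. Conditionally on $\kappa_{[0,T-1]}$, the mechanism is keyless up to time $T-1$. For large $T$, Markov's inequality shows that its conditional distortion exceeds $1/\varepsilon$ with probability at most $\sqrt\varepsilon$. By Theorem 4.1(ii), a requester who also knew the key would have error at most $\varepsilon+\sqrt\varepsilon\le2\sqrt\varepsilon$. Inequality (1) for that requester and the chain rule give
$$\mathcal L_T\ge\tfrac12\log\tfrac1{2\sqrt\varepsilon}-\mathcal H(\kappa_{[0,T-1]})/T .$$
Hence $\mathcal L>t$, and so $J_r(t)\ge\varepsilon^{-1/2}$. For small $\varepsilon$, an approximation algorithm would decide the halting problem. ∙

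**Corollary 4.2.** On the same networks, no algorithm approximates the infimum of $D$ over keyless mechanisms under any one of the following fixed requirements.

(a) *Estimation error:* $\liminf_T\operatorname{mse}_T\ge\rho$, where $0<\rho<1$.

(b) *Average $t$-closeness:* for every $k$, the expected earth mover's distance between the prior of $s(k)$ and its posterior given the whole release is at most $t$, where $0<t<\sqrt{2/\pi}$.

(c) *$(\epsilon_0,\delta_0)$-differential privacy,* with $0<\delta_0<1$, for target sequences at Euclidean distance at most one. Probabilities are taken over the seeds and the nontarget inputs. ∙

**Proof:** By Theorem 4.1, two facts suffice for each requirement. It must follow from $\varepsilon$-masking for small $\varepsilon$, and it must bound $\liminf_T\operatorname{mse}_T$ below by a positive constant. Both are immediate for (a).

For (b), convexity of the distance shows that masking bounds its expectation by $\sqrt\varepsilon+\varepsilon$. Conversely, every point mass is at distance at least $\sqrt{2/\pi}$ from the prior. So the expected posterior standard deviation is at least $\sqrt{2/\pi}-t$.

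For (c), masking makes adjacent laws $\sqrt\varepsilon$-close in total variation. Conversely, let $a(\lambda)$ be the probability that a given estimator of $s(k)$ errs by at least $1/2$ when $s(k)=\lambda$. Privacy gives $1-a(\lambda)\le e^{\epsilon_0}a(\lambda+1)+\delta_0$. Integrating over $\lambda\in[-1,0]$ bounds the mean square error below by $(1-\delta_0)e^{-\epsilon_0}/(4\sqrt{2\pi e})$. ∙

**Corollary 4.3.** Fix a rational $\varepsilon\in(0,1)$ and a computable function $b$ from networks to positive integers. Some network $\mathcal N$ admits a mechanism as in Theorem 4.1(i) and also has the following property. A keyless mechanism with $D<1/\varepsilon$ has $\operatorname{mse}_T\le\varepsilon$ for all large $T$ whenever either

(a) $\mu_1(k)$ depends only on $\omega_1$ and agent 1's data from time $k-b(\mathcal N)$ to $k$; or

(b) $\mu_1$ is a stable time-invariant linear filter of agent 1's data plus independent noise. ∙

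**Proof:** Suppose not. Then for every halting machine, Steps 3 and 4 above apply at arbitrarily large $T$ to some mechanism of type (a) or (b). Write $b=b(\mathcal N)$ and $L=\lceil4(b+1)C/(\eta^2\min_\alpha\pi_\alpha)\rceil$.

In case (a), each $X_v^\circ$ has bandwidth at most $b+1$. Cut time into intervals of length $L$, allowing shorter intervals at the ends. Obtain $X_v$ by deleting the entries that join different intervals. For one of the $L$ offsets, this removes at most a fraction $(b+1)/L$ of $\sum_v\|X^\circ_v\|_2^2\le C/\min_\alpha\pi_\alpha$. Thus $\|X_v-X_v^\circ\|_2\le\eta/2$.

The matrices $A_v$ are now block diagonal, so the value of the strategy is an average over the blocks. Some block gives a matrix strategy of dimension at most $L$ and value greater than $\gamma$.

In case (b), each $X_v^\circ$ is Toeplitz with summable coefficients. For large $T$ it is within $\eta/2$ of the circulant matrix $X_v$ with the same first column. The symmetric matrices $A_v$ then commute. Diagonalizing them gives a strategy of dimension one and value greater than $\gamma$.

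So a machine halts if and only if its game has a matrix strategy of dimension at most $L$ and value greater than $\gamma$. This is decidable by Tarski's theorem, a contradiction. ∙

## 5 Problem $\mathbb P(\infty,t)$

An unlimited key makes the networks of Theorem 4.1 easy. Pick one $v$ in each $S_\alpha$, let $f_{vv}=h_{vv}=h_{vv}'$ be independent standard white noises drawn from the key, and set all other perturbations to zero. This mechanism is $\varepsilon$-masking with $D\le\varepsilon$, whether or not the machine halts. This section shows that an unlimited key restores computability for every stable network.

### 5.1 Realizable filters

Assume that $\bar A$ is Schur stable. Write causal filters as formal power series in the delay $z$, with $(x_i,u_i)=\Theta_iu$ and $y=M^0u$. Let
$$\mathcal M=\Big\{\sum_i\Pi_iF_i\Theta_i:\ F_i\text{ a matrix of real formal power series}\Big\}.$$
Let $\mathcal M_L$ be the space of initial segments $(M_0,\dots,M_L)$ of its elements. It has a computable rational basis.

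**Lemma 5.1.** A series whose initial segments all lie in the spaces $\mathcal M_L$ belongs to $\mathcal M$. Moreover, one can enumerate a set of rational polynomial elements of $\mathcal M$ that is dense in $\mathcal M\cap\ell_2$. ∙

**Proof:** The series $\det(I-z\bar A)$ is invertible. So, after vectorization, $\mathcal M$ is the image over $\mathbb R[[z]]$ of a matrix with entries in $\mathbb Q[z]$. Its Smith form gives a computable unimodular polynomial matrix $U$ such that
$$\mathcal M=U\big(z^{k_1}\mathbb R[[z]]\times\dots\times z^{k_j}\mathbb R[[z]]\times\{0\}\big).$$
The first claim follows. Both $U$ and $U^{-1}$ are polynomial, hence bounded on $\ell_2$. The second claim follows by truncating $U^{-1}M$ and rounding its nonzero coefficients. ∙

### 5.2 Computing the optimum

**Theorem 5.1.** There is an algorithm that, given a network with Schur stable $\bar A$ and a rational $t>0$, computes $J_\infty(t)$ to any prescribed accuracy. The infimum is approached by time-invariant linear filters plus stationary Gaussian noise drawn from the key. The agents' individual filters need not be stable. ∙

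**Proof:** Let $\Gamma$ project onto the range of $\Pi$. Consider pairs $(M,\Psi)$, where $M\in\mathcal M\cap\ell_2$ and $\Psi=\Gamma\Psi\Gamma$ is the spectral density of a real stationary process. Let $M_s$ be the column of $M$ for the target. With integrals over the normalized unit circle, put
$$d(M,\Psi)=\|M-M^0\|_{\ell_2}^2+\int\operatorname{Tr}\Psi,\qquad\iota(M,\Psi)=-\frac12\int\log\big(1-M_s^*(MM^*+\Psi)^\dagger M_s\big).$$
Let $d^*=\inf\{d:\iota\le t\}$.

*Step 1: upper bounds.* Call a pair *finite* if $M$ is in the set enumerated by Lemma 5.1 and $\Psi=\Phi\Phi^*+\lambda\Gamma$. Here $\Phi=\Gamma\Phi$ is a rational polynomial matrix and $\lambda>0$ is rational. For a finite pair, $d$ and $\iota$ can be computed to any accuracy.

To realize a finite pair, draw Gaussian noise $n$ of density $\Psi$ from the key. Agent $i$ reports $F_i\Theta_iu$ plus its block of $\Pi^\dagger n$. From time $\deg M$ on, the release agrees with the stationary process $Mu+n$. That process has distortion $d$ and, by Szegő's theorem, information rate $\iota$. The earlier samples add a bounded amount of information, because they contain independent white noise. So $D=d$ and $\mathcal L\le\iota$.

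Now take any pair with $\iota\le t$. Adding $\lambda\Gamma$ to $\Psi$ makes $\iota<t$ and increases $d$ by $O(\lambda)$. Write $\Psi=\Phi\Phi^*$ with $\Phi=\Psi^{1/2}$, and let $M_o$ consist of the nontarget columns. The new value of $\iota$ is
$$\frac12\int\log\big(1+M_s^*(M_oM_o^*+\Phi\Phi^*+\lambda I)^{-1}M_s\big).$$
The integrand is at most $|M_s|^2/\lambda$, so this expression is continuous under $L^2$ convergence of $(M,\Phi)$. Approximate $M$ by Lemma 5.1. Approximate $\Phi$ by a rational trigonometric polynomial, which becomes a polynomial after a delay.

It follows that $d^*$ is the infimum of $d$ over finite pairs with $\iota<t$. Hence $J_\infty(t)\le d^*$, and enumeration gives upper bounds converging to $d^*$.

*Step 2: lower bounds.* Choose computable rationals $\rho_L\uparrow e^{-2t}$. Let $d_L$ be the infimum of
$$\mathbb E\Big|\hat y(0)-\sum_{j=0}^LM^0_ju(-j)\Big|^2$$
over centered Gaussian vectors $(\hat y(j),u(j))_{|j|\le L}$ with block Toeplitz covariance such that:

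- $u$ is standard and white, and $\hat y(j)=\Gamma\hat y(j)$;
- $\mathbb E[\hat y(j)u(j')^\top]=M_{j-j'}$, where $M_j=0$ for $j<0$ and $(M_0,\dots,M_{2L})\in\mathcal M_{2L}$;
- every linear predictor of $s(0)$ from $\hat y_{[-L,L]}$ and $s_{[-L,-1]}$ has mean square error at least $\rho_L$.

This is a semidefinite program with rational data, so Tarski's theorem lets us compute $d_L$ to any accuracy. Let $\epsilon_L$ be the $\ell_2$ norm of $(M_j^0)_{j>L}$, which is computable and tends to zero. We claim that
$$\sqrt{d_L}-\epsilon_L\le\sqrt{J_\infty(t)}.\tag{13}$$

Take any feasible mechanism with $D<\infty$. Agent $i$'s report at time $k$ is a function of the Gaussian vector $(\Theta_iu)_{[0,k]}$ and of independent randomness. Its orthogonal projection onto the linear span of the inputs is therefore linear in that vector. Hence
$$\big(\mathbb E[\hat y(k)u(k-j)^\top]\big)_{j=0}^{k}\in\mathcal M_k .$$

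Set $(\hat y,u)$ to zero outside $[0,T-1]$. Sum the second moment matrices of the windows $(\hat y,u)_{[k-L,k+L]}$ over $k\in\mathbb Z$, and divide by $T$. The result is positive semidefinite, block Toeplitz and bounded in $T$. Any limit point satisfies the first two constraints and has objective at most $(\sqrt D+\epsilon_L)^2$.

For the third constraint, apply a fixed predictor at each time $k$, and let $e(k)$ be its error. The chain rule, the Gaussian entropy bound and Jensen's inequality give
$$\frac1T\sum_{k=0}^{T-1}\mathbb Ee(k)^2\ge e^{-2\mathcal L_T}.$$
So the limit point is feasible, and (13) follows.

*Step 3: the bounds meet.* The choice $\hat y=0$ shows that $d_L$ is bounded. Take nearly optimal solutions along a subsequence on which $d_L$ tends to its lower limit. Pass to a further subsequence on which every covariance converges.

The limit is a stationary Gaussian process $\hat y=Mu+n$, with $n$ independent of $u$. Bessel's inequality and Lemma 5.1 give $M\in\mathcal M\cap\ell_2$. Since $M^0\in\ell_2$, its distortion is $\liminf_Ld_L$. The error in predicting $s(0)$ from all of $\hat y$ and the past of $s$ is at least $e^{-2t}$.

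Let $\Psi$ be the density of the absolutely continuous part of the spectrum of $n$. The singular part of $n$ is recovered from $\hat y$ by a spectral projection and is independent of the rest. Hence $s-\mathbb E[s\mid\hat y]$ has spectral density $1-M_s^*(MM^*+\Psi)^\dagger M_s$. By the Kolmogorov–Szegő formula, the prediction error is $e^{-2\iota(M,\Psi)}$. Thus $\iota(M,\Psi)\le t$, and $d^*\le\liminf_Ld_L$.

With Step 1 and (13), this gives $d^*=J_\infty(t)=\lim_Ld_L$. Run the upper and lower approximations until they are within the prescribed accuracy. ∙

## 6 Conclusions

For local output perturbations of stable linear Gaussian networks under a mutual information constraint, the optimal distortion is computable with an unlimited shared key. With any finite key rate it cannot be approximated, already for four agents.

The hard networks have unbounded dimensions and very unequal output weights, so the result leaves room for algorithms on structured families. The proof does not cover two or three agents, messages of finite rate, or input perturbations, which let agents signal through the plant. These cases remain open.

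## 7 Appendix

**Proof of Lemma 3.1:** We use two published theorems.

*Ji et al. (2020).* From a Turing machine one can compute a finite two-player game with a rational question distribution. If the machine does not halt, its entangled value is at most $1/2$. If it halts, the game has a finite-dimensional projective, consistent and commuting strategy of value one. Restricted to the support of its state, such a strategy gives projective measurements $\{A^x_a\}$ and $\{B^y_b\}$ on one space. For each possible question pair $(x,y)$ they commute, and $A_a^xB_b^y=0$ whenever $(a,b)$ is rejected.

*Dinur et al. (2015, Theorem 1).* There are universal constants $c_1,c_2>0$ such that, if a projection game has entangled value $1-\lambda$, its $k$-fold parallel repetition has entangled value at most $(1-c_1\lambda^{c_2})^{k/2}$.

Start from the game of Ji et al. If some possible question pair has no accepted answer, the machine does not halt, and we use any fixed projection game of value $1/2$. Otherwise, apply the standard oracularization. The first player receives $\alpha=(x,y)$ and returns an accepted pair $v=(a,b)$. The second receives $\beta=(1,x)$ or $(2,y)$ with equal probability, and must return $a$ or $b$ respectively.

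Suppose that a strategy for this game loses with probability $\lambda=(\lambda_1+\lambda_2)/2$, where $\lambda_1,\lambda_2$ refer to the two kinds of question. By dilation, assume that it is projective, with state $\psi$. Let $P_a^{xy}$ be the first player's projector for the first component of the answer. Draw $y'$ independently of $y$ given $x$. Comparing both measurements with the second player's measurement for $(1,x)$ gives
$$\mathbb E\sum_a|(P_a^{xy'}-P_a^{xy})\psi|^2\le8\lambda_1 .$$
In the original game, let the first player sample $y'$ and use $P^{xy'}$, and let the second use the measurement for $(2,y)$. They lose with probability at most $16\lambda_1+2\lambda_2\le32\lambda$. So $\lambda\ge1/64$ if the machine does not halt. Sufficiently many parallel repetitions then give (ii).

If the machine halts, put $E_v=A_a^xB_b^y$. Let $\{F_{\beta,\cdot}\}$ be the measurement $A^x$ or $B^y$ named by $\beta$. Then $\{E_v\}_{v\in S_\alpha}$ is a projective measurement, and $E_v=E_vF_{\beta,\ell_\beta(v)}$ for every neighbor $\beta$. These relations survive tensor powers and the identification of $\mathbb C^d$ with $\mathbb R^{2d}$. They imply $E_vE_{v'}=0$ for every conflicting pair, which is (i). ∙
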